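# Minimax Estimation of a Covariance Matrix on the Ball: a Large-Sample Cutoff at Dimension √n/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We treat the estimation, under squared Frobenius loss, of the covariance matrix of an arbitrary distribution on the unit ball of $\mathbb R^d$ from a sample of size $n$. For $d=1$ and certain $n\le 13$, Ferguson and Kuo showed that the Bernoulli distributions are least favorable. We determine, for all sufficiently large $n$, how far this principle extends in $d$. If $d\le \sqrt n/2+1$, the minimax risk is exactly that of estimating the variance of a single $\pm1$ variable, and every least favorable prior is concentrated on distributions carried by the two ends of a diameter. If $d\ge\sqrt n/2+3/2$, the minimax risk is strictly larger and no such prior is least favorable. The minimax risk is found to within $O(n^{-2})$, uniformly in $d$.

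*AMS subject classifications.* Primary 62C20; Secondary 62G05, 62H12.

*Key words and phrases.* Minimax, nonparametric, covariance matrix, least favorable distribution, equalizer rule.

## 1. Introduction and Summary.

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on the closed unit ball of $\mathbb R^d$, with mean $m$ and covariance matrix $\Sigma$. Call $F$ *Bernoulli* if it is carried by $\{e,-e\}$ for some unit vector $e$. We ask in which dimensions the Bernoulli distributions are least favorable for estimating $\Sigma$.

For the mean, the dimension plays no role. The rule $\overline X\sqrt n/(1+\sqrt n)$ of Hodges and Lehmann (1950) has risk $E|X|^2/(1+\sqrt n)^2$ under squared error loss. It is therefore minimax, and the Bernoulli distributions are least favorable, for all $n$ and $d$. Dykstra (1990) treats the mean of a distribution on a general compact set.

For the variance, the closest work is that of Ferguson and Kuo, who take $d=1$. They find a linear function of the sample variance with constant risk on the Bernoulli distributions. They show that these distributions are least favorable for $2\le n\le13$, $n\ne4$. Their reduction to the Bernoulli case covers linear rules only, and their computations show that the equalizer rule is not Bayes for $14\le n\le 33$.

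We use the Frobenius norm $\|\cdot\|$ and put
$$R(F,T)=E_F\|T-\Sigma\|^2,\qquad V(n,d)=\inf_T\sup_F R(F,T).$$
Let $V_n$ be the minimax risk for estimating the variance of a distribution on $\{-1,1\}$, and let
$$W(n,d)=\frac{1-1/d}{(1+\sqrt n)^2}.$$
Our main result is that there are absolute constants $n_0$ and $C$ such that, for $n\ge n_0$ and every $d$,
$$\max\{V_n,\ W(n,d)\}\ \le\ V(n,d)\ \le\ \max\{V_n,\ W(n,d)+n^{-2}+Cn^{-5/2}\}.\tag{1.1}$$
No error term is attached to $V_n$. As a consequence, for $n\ge n_0$ and another constant $C$,
$$\begin{aligned}V(n,d)&=V_n&&\text{if } d\le \tfrac12\sqrt n+\tfrac98-Cn^{-1/2},\\ V(n,d)&>V_n&&\text{if } d\ge \tfrac12\sqrt n+\tfrac{11}8+Cn^{-1/2}.\end{aligned}\tag{1.2}$$
Thus the whole $d\times d$ matrix costs exactly as much as one Bernoulli variance until $d$ reaches about $\sqrt n/2$, and costs more afterwards. For each large $n$, at most one dimension is left undecided. We have not computed $n_0$.

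The cutoff comes from a tie. To first order, two kinds of distributions are equally hard: Bernoulli distributions with $|m|^2=1/2$, and centered distributions spread over many directions on the sphere. Both give risk about $1/n$. Shrinkage saves a fraction $4/\sqrt n$ at the first kind, while the risk at the second kind is lower by a fraction $2/\sqrt n+1/d$.

The main work is the upper bound. Below the cutoff, a minimax rule must act on Bernoulli samples as the Bernoulli minimax rule does. We have no formula for that rule, and no increase in risk can be allowed at nearby distributions.

Section 2 gives the lower bound and the facts we need about the Bernoulli problem. Section 3 constructs a polynomial rule that is nearly minimax in both regimes. Section 4 corrects this rule by a randomization that turns a nearly Bernoulli sample, with unknown axis, into coin tosses. Section 5.1 proves (1.1) and (1.2). Section 5.2 shows that under a weighted loss, for $2\le n\le 11$, the result of Ferguson and Kuo holds in every dimension.

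Cai, Zhang and Zhou (2010) and Ma and Wu (2013) obtain minimax rates for covariance matrices in other models. Ledoit and Wolf (2004) and Utpala and Sriperumbudur (2022) study nonparametric shrinkage rules and compare them with the best linear shrinkage. We know of no earlier exact or second-order evaluation of $V(n,d)$ for $d\ge2$.

Throughout, $h=n^{-1/2}$. The letters $c,C$ and the symbol $O$ refer to positive constants that do not depend on $n$, $d$ or $F$. Except in Lemma 2.1 and Section 5.2, $n$ is assumed sufficiently large.

## 2. The Bernoulli and Multinomial Subproblems.

Let $S$ be the sum of $n$ independent signs, each equal to $1$ with probability $p$. The variance of one sign is $\theta=4p(1-p)$. On this scale the equalizer rule of Ferguson and Kuo (their Section 2) is
$$\delta(S)=a\,\frac{n^2-S^2}{n(n-1)}+b,\qquad a=\frac1{1+s},\quad b=\frac2{ns(1+s)},\quad s^2=\frac{4n-6}{n(n-1)}.\tag{2.1}$$
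Its risk is $b^2$ for every $p$. Since $s=2h(1-h^2/4+O(h^4))$,
$$a=1-2h+O(h^2),\qquad b=h+O(h^2),\qquad b^2=h^2-4h^3+\tfrac{25}2h^4+O(h^5).\tag{2.2}$$
By compactness and convexity, the Bernoulli problem has a minimax rule $\delta^*(S)$ that is even in $S$ and takes values in $[0,1]$. Its maximum risk is $V_n\le b^2$. We also put
$$\alpha=\frac1{1+h},\qquad \omega=(1-\alpha)^2=\alpha^2h^2,$$
so that $W(n,d)=\omega(1-1/d)$.

**Lemma 2.1.** *For all $n$ and $d$, $V(n,d)\ge\max\{V_n,W(n,d)\}$.*

**Proof.** Restricting $F$ to the ends of one diameter gives the bound $V_n$.

Next let $F$ give mass $p_j/2$ to each of $\pm e_j$, where $e_1,\dots,e_d$ is the standard basis. Then $\Sigma=\mathrm{diag}(p_j)$, and the numbers $N_j$ of observations on the axes are sufficient and multinomial. This is the problem of Steinhaus (1957) and Trybuła (1958). Under the Dirichlet prior with all parameters $\sqrt n/d$, the Bayes estimate of $p_j$ is $\alpha N_j/n+(1-\alpha)/d$. Its total risk is
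$$\omega\Big(1-\sum p_j^2\Big)+\omega\Big(\sum p_j^2-1/d\Big)=W(n,d).\qquad ■$$

**Lemma 2.2.** *There is a constant $z_*>0$ such that:*

(i) $V_n\ge b^2-e^{-c\sqrt n}$;

(ii) $|\delta^*(S)-\delta(S)|\le e^{-c\sqrt n}$ *whenever* $|2(S/n)^2-1|\le z_*$;

(iii) $|\delta^*(S)-1+(S/n)^2|\le Cn^{-1/4}$ *for all* $S$.

**Proof.** When $2p-1=S/n$, the value $S$ has probability at least $ch$. The risk of $\delta^*$ at this $p$ is at most $Ch^2$, which gives (iii).

For (i) and (ii) we obtain a prior from a linear differential equation, as in the second-order minimax theory of Levit (1980) and Bickel (1981). Put $2p-1=\tanh x$. Then $\theta=\operatorname{sech}^2x$, and the probability $P_x(S)$ is $e^{xS}\cosh^{-n}x$ times a factor free of $x$. Write $\delta(S)=\kappa-\gamma S^2$, where $\gamma=a/(n(n-1))$ and $\kappa=1-h+O(h^2)$.

We work on $[x_1,x_2]$, where $\tanh x_1=1/2$ and $\tanh x_2=4/5$. Let $\varphi$ have derivative $\tanh x-1/(2\tanh x)$ and vanish where $\tanh^2x=1/2$. Then $\varphi''>0$, and this interior point is its minimum. Uniformly on the interval,
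$$k(x):=\Big(\frac{\kappa-\operatorname{sech}^2x}{\gamma}\Big)^{1/2}=n\tanh x+\sqrt n\,\varphi'(x)+O(1),\qquad k'(x)=O(n).$$

Solve $y'=y^2-k^2$ from right to left, starting with $y(x_2)=k(x_2)$. We have $(y-k)'=(y-k)(y+k)-k'$. When $|y-k|$ equals a large enough constant, this derivative has the sign of $y-k$. Hence the solution exists on the whole interval and $y=k+O(1)$.

The function $f=\exp(-\int y)$ satisfies $f''=k^2f$. Let $\pi$ be the probability density on $[x_1,x_2]$ proportional to $f(x)\cosh^nx$. Then $(\log\pi)'=-\sqrt n\,\varphi'+O(1)$, so
$$cn^{1/4}e^{-\sqrt n\varphi}\le\pi\le Cn^{1/4}e^{-\sqrt n\varphi}.$$

Let $\nu$ be the marginal distribution of $S$, and let $\delta_\pi$ be the Bayes rule. Since $(\theta-\delta)f=\gamma(S^2f-f'')$, integration gives
$$\nu(S)\big(\delta_\pi(S)-\delta(S)\big)=\gamma\Big[(S+y(x))P_x(S)\pi(x)\Big]_{x_1}^{x_2}.$$
Put $2c_1=\min\{\varphi(x_1),\varphi(x_2)\}$. Both rules are bounded and $\gamma|S+y|\le C/n$. Summing over $S$ therefore gives
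$$\sum\nu(\delta_\pi-\delta)^2\le e^{-2c_1\sqrt n}.$$
The left side is $b^2$ minus the minimum Bayes risk. This proves (i).

The Bayes risk of $\delta^*$ is at most $b^2$, so the same bound holds for $\sum\nu(\delta^*-\delta_\pi)^2$. Hence
$$\sum\nu(\delta^*-\delta)^2\le4e^{-2c_1\sqrt n}.$$
Suppose $S/n=\tanh x$ with $\varphi(x)\le c_1$. Then $P_x(S)\ge1/(n+1)$, and the logarithm of $P_{x'}(S)\pi(x')$ has derivative $O(n)$ in $x'$. Integrating over $|x'-x|\le1/n$ gives $\nu(S)\ge cn^{-2}e^{-c_1\sqrt n}$. So $(\delta^*(S)-\delta(S))^2\le Cn^2e^{-c_1\sqrt n}$. Since both rules are even, (ii) follows. ■

## 3. A Polynomial Rule.

We use the notation
$$M=EXX^T,\quad u=|m|^2,\quad z=2u-1,\quad \tau=\operatorname{tr}M,\quad q=\|M\|^2,\quad\Gamma=M-2mm^T.$$
Let $\lambda$ be the largest eigenvalue of $M$, and put $\varepsilon=1-\lambda$. Then $u\le\lambda\le\sqrt q$ and $q\le\lambda\le\tau\le1$. Also, $\varepsilon=0$ exactly when $F$ is Bernoulli.

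### 3.1 Two Lemmas on Moments.

The first lemma plays the part that Liggett's fourth moment inequality plays in Ferguson and Kuo.

**Lemma 3.1.** *Let $v=E\|(X-m)(X-m)^T-\Sigma\|^2$. Then $v+\|\Gamma\|^2=1-D$, where*
$$D=E\big[(1-|X|^2)(1+|X-2m|^2)\big]+2(u\tau-m^TMm)\ \ge\ u\varepsilon.$$

**Proof.** Put $\rho=|X|^2$ and $w=\langle X,m\rangle$, so that $Ew=u$. Since $\Gamma=\Sigma-mm^T$,
$$v+\|\Gamma\|^2=E|X-m|^4-2m^T\Sigma m+u^2=E[\rho^2+2w^2-4\rho w+2u\rho].$$
Expanding $1-D=E[1-(1-\rho)(1+\rho-4w+4u)-2u\rho+2w^2]$ gives the same expression. Finally, $D\ge(1-\tau)+2u(\tau-\lambda)\ge u\varepsilon$. ■

A *Gram polynomial* is a polynomial in the inner products $\langle x_i,x_j\rangle$ of finitely many vectors. We require the number of vectors, the degree and the coefficients to be bounded by absolute constants, though the coefficients may depend on $n$ and $d$. A *Gram functional* is the expectation of such a polynomial at independent observations from $F$. Examples are $u$, $q$, $v$, $D$ and $\|\Gamma\|^2$, and their sums and products.

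Suppose $\varepsilon\le1/4$. Let $e$ be a unit eigenvector of $M$ for $\lambda$, and put $\xi=\langle X,e\rangle$. We associate with $F$ the Bernoulli distribution $B$ on $\{e,-e\}$ that gives $e$ the mass
$$p_0=E\xi_+^2/\lambda.$$
We write $\theta_0=4p_0(1-p_0)$ and $z_0=z(B)$.

**Lemma 3.2.** *If $\varepsilon\le1/4$, every Gram functional $P$ satisfies $|P(F)-P(B)|\le C\varepsilon$.*

**Proof.** For $x,x'$ in the ball and signs $\sigma,\sigma'$,
$$|\langle x,x'\rangle-\sigma\sigma'|\le2(1-\sigma\langle x,e\rangle)+2(1-\sigma'\langle x',e\rangle).\tag{3.1}$$
It suffices to check this for $\sigma=\sigma'=1$. In that case it follows from $|x-e|^2\le2(1-\langle x,e\rangle)$ and
$$1-\langle x,x'\rangle=(1-\langle x,e\rangle)+(1-\langle x',e\rangle)-\langle x-e,x'-e\rangle.$$

Replace $X$ by $e$ if $\xi>0$ and by $-e$ otherwise. Since $E(1-|\xi|)\le E(1-\xi^2)=\varepsilon$, (3.1) shows that $P$ changes by $O(\varepsilon)$. The probability that $\xi>0$ lies in $[\lambda p_0,\lambda p_0+\varepsilon]$. It is thus within $\varepsilon$ of $p_0$, and changing it to $p_0$ costs another $O(\varepsilon)$. ■

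### 3.2 The Rule and Its Risk.

Until the end of Section 4 we assume $d\ge\sqrt n/4$. Put $J=I/d$, so that $\|J\|^2=1/d\le4h$. Define
$$L=\alpha M+(1-\alpha)J-a\,mm^T,\qquad G=z^4\Gamma-\alpha J+\beta M,\qquad\Phi=L+hq^2G,$$
where $\beta=(a+b-\alpha)/h=O(h)$. The functional $\Phi$ is a polynomial of degree 14 in $F$. Let $T$ be its U-statistic, that is, its symmetric unbiased estimate.

When $q$ is small, $T$ is close to the multinomial rule. When $F$ is nearly Bernoulli and $z$ is small, $T$ is close to the rule (2.1). The term $z^4\Gamma$ reduces the shrinkage elsewhere, which leaves room for the correction in Section 4.

We use the covariance formula of Hoeffding (1948), applied entry by entry. For U-statistics with symmetric kernels of degree $k$, the covariance is
$$\sum_{j=1}^k\binom kj\binom{n-k}{k-j}\binom nk^{-1}\zeta_j,$$
where $\zeta_j$ is the covariance of the two kernels when they share $j$ arguments. The first coefficient is $k^2h^2+O(h^4)$ and the others are $O(h^4)$. So for bounded kernels of bounded degree,
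$$E\langle\hat\Psi_1-\Psi_1,\hat\Psi_2-\Psi_2\rangle=h^2E\langle\dot\Psi_1,\dot\Psi_2\rangle+O(h^4),\tag{3.2}$$
where a hat denotes the U-statistic and a dot the influence function.

**Lemma 3.3.** *There is a Gram functional $P$ such that $R(F,T)=h^2A(F)+h^3P(F)$, where*
$$A=1-D-z^4H,\qquad H=q^2(2-q^2z^4)\|\Gamma\|^2.$$

**Proof.** By (2.2), the bias is
$$\Phi-\Sigma=-h(1-q^2z^4)\Gamma+h\alpha(1-q^2)J+h^2\Phi_2,$$
where $\Phi_2$ is a combination of $M$, $q^2M$ and $mm^T$ with bounded coefficients. Every inner product involving $J$ carries a factor $1/d\le4h$. So the squared bias is $h^2(1-q^2z^4)^2\|\Gamma\|^2$ plus $h^3$ times a Gram functional.

The kernel of $\Phi$ is that of $\Sigma$ plus $h$ times a polynomial kernel with bounded coefficients. Each $\zeta_j$ is a Gram functional, and $E\|\dot\Sigma\|^2=v$. So the total variance is $h^2v$ plus $h^3$ times a Gram functional. Now apply Lemma 3.1. ■

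**Lemma 3.4.** *There is a constant $\lambda_0>0$ such that $\lambda\le\lambda_0$ implies*
$$R(F,T)\le W(n,d)+h^4+Ch^5.$$

**Proof.** Let $\hat M=n^{-1}\sum X_iX_i^T$ and $U=\sum_{i\ne j}X_iX_j^T/(n(n-1))$. Then $\hat L=\alpha\hat M+(1-\alpha)J-aU$. Direct calculation gives
$$\begin{aligned}
\|L-\Sigma\|^2&=\|(1-\alpha)(J-M)+(1-a)mm^T\|^2\\
&\le\omega(q-2\tau/d+1/d)+Ch^2u(h+\lambda),\\
\alpha^2E\|\hat M-M\|^2&\le\omega(\tau-q),\\
E\langle\hat M-M,U-mm^T\rangle&=2h^2\big(E|X|^2\langle X,m\rangle-m^TMm\big)\\
&\ge2h^2\big(u-(1-\tau)\sqrt\lambda-\lambda u\big),\\
E\|U-mm^T\|^2&=\frac{2(n-2)(u\operatorname{tr}\Sigma+m^T\Sigma m)+\tau^2+q-2u^2}{n(n-1)}\\
&\le2h^2u(1+\lambda)+\frac{1+q}{n(n-1)}.
\end{aligned}$$
Combining these,
$$\begin{aligned}R(F,\hat L)\le{}&W(n,d)+\frac{1+q}{n(n-1)}-h^2(1-\tau)\big[\alpha^2(1-2/d)-4\sqrt\lambda\big]\\&-h^2u\big[4\alpha a(1-\lambda)-2(1+\lambda)-C(h+\lambda)\big].\end{aligned}$$
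For $\lambda_0$ small enough, this yields
$$R(F,\hat L)\le W(n,d)+(1+q)h^4+Ch^6-h^2u.\tag{3.3}$$

Now add the U-statistic of $hq^2G$. Since $L-\Sigma=h(\alpha J-\Gamma)+O(h^2)$,
$$\langle L-\Sigma,G\rangle=-hz^4\|\Gamma\|^2+O(h^2),\qquad\|G\|^2=z^8\|\Gamma\|^2+O(h).$$
We have $\|\Gamma\|^2\ge q-4\lambda u$, and $z^4\ge1/2$ if $\lambda_0$ is small. So the squared bias increases by at most
$$-h^2q^2z^4\|\Gamma\|^2+Ch^3q^2\ \le\ -\tfrac12h^2q^3+2\lambda h^2u+Ch^3q^2.$$

The influence function of $q^2G$ is $q^2\dot G+4q(X^TMX-q)G$. Here $|X^TMX-q|\le\lambda\le\sqrt q$ and $\|G\|\le C(\sqrt q+\sqrt h)$. Its norm is therefore at most $C(q^2+h^2)$. By (3.2), the total variance increases by at most $Ch^3q^2+Ch^5$.

Adding these increases to (3.3) gives
$$R(F,T)\le W(n,d)+h^4+\big(h^4q+Ch^3q^2-\tfrac12h^2q^3\big)+Ch^5.$$
On substituting $q=hx$, we see that the expression in parentheses is at most $Ch^5$. ■

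**Lemma 3.5.** *If $X_i=\sigma_ie$ for signs $\sigma_i$ with sum $S$ and a unit vector $e$, then $T=t(S)ee^T$. The function $t$ is even, and*
$$t(S)=\delta(S)-h\big(2(S/n)^2-1\big)^5+O(h^3).\tag{3.4}$$
*For every Bernoulli distribution $F$,*
$$R(F,T)\le V_n-\tfrac12h^2z^6+Ch^5.\tag{3.5}$$

**Proof.** On $\{e,-e\}$ we have $q=1$, $M=ee^T$ and $\Gamma=-z\,ee^T$. Hence $\Phi=(a\theta+b-hz^5)ee^T$, where $\theta=(1-z)/2$. Let $Z_j$ be the U-statistic of $z^j$. Completeness of the binomial family gives $T=(\delta-hZ_5)ee^T$. A U-statistic with bounded kernel differs from the plug-in estimate by $O(1/n)$, which proves (3.4).

The rule $\delta=a(1-Z_1)/2+b$ has bias $hz+O(h^2)$. Therefore
$$R(F,T)-b^2=-2hz^5\big(hz+O(h^2)\big)+ah\operatorname{Cov}(Z_1,Z_5)+h^2z^{10}+h^2\operatorname{Var}Z_5.$$
By (3.2), both the covariance and the variance are $O(h^2z^4+h^4)$. So the right side is at most $-h^2z^6+Ch^3z^4+Ch^5$. Since $Chz^4\le z^6/2+O(h^3)$, (3.5) follows from Lemma 2.2(i). ■

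## 4. Reduction to the Bernoulli Case.

We wish to replace $t$ by $\delta^*$ when the sample looks Bernoulli. To do so we test the sample in a way that leaves the observations conditionally independent and identically distributed. The device resembles the continuous measurement used to estimate a quantum state from identical copies (Massar and Popescu, 1995).

Let $\mathcal N$ be the standard normal distribution on $\mathbb R^d$, and let $\mu_j=(2j)!/(2^jj!)$ be the $2j$th moment of one coordinate. Given the sample, consider the measure
$$\mu_n^{-1}\prod_{i=1}^n\langle X_i,g\rangle^2\,\mathcal N(dg).\tag{4.1}$$
By Hölder's inequality its mass is at most one. The mass equals one on a Bernoulli sample.

*Accept* the sample with probability equal to this mass, and call this event $\mathcal A$. On $\mathcal A$, draw $g$ from the normalized measure and put
$$\sigma_i=\operatorname{sign}\langle X_i,g\rangle,\qquad S=\sum\sigma_i.$$
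With $r=\delta^*-t$, define
$$T^*=T+1_{\mathcal A}\,r(S)\hat M.\tag{4.2}$$
On a Bernoulli sample, $T^*=\delta^*(S)ee^T$. Averaging over the randomization gives a nonrandomized rule whose risk is no larger.

Three facts follow at once from (4.1).

- The probability of acceptance is $\Pr(\mathcal A)=\mu_n^{-1}\int(g^TMg)^n\mathcal N(dg)$.
- Given $\mathcal A$, the law of $g$ is proportional to $(g^TMg)^n\mathcal N(dg)$.
- Given $\mathcal A$ and $g$, the observations are independent with law $\langle x,g\rangle^2F(dx)/g^TMg$.

When $\varepsilon\le1/4$, write $g=g_1e+g'$ with $g'\perp e$. Put $K=g'^TMg'$, so that $g^TMg=\lambda g_1^2+K$, and put $Q=K/g^TMg$.

**Lemma 4.1.** (i) *If $\varepsilon\ge\varepsilon_0>0$, then $\Pr(\mathcal A)\le(2n+1)\exp(\varepsilon_0^{-2})(1+\varepsilon_0)^{-n}$.*

(ii) *If $\varepsilon\le1/4$, then $\lambda^n\le\Pr(\mathcal A)\le\lambda^{n-2}$, and $E[Q^k\mid\mathcal A]\le C(\varepsilon/n)^k$ for $1\le k\le8$.*

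**Proof.** (i) The eigenvalues $\lambda_j$ of $M$ sum to at most one and satisfy $(1+\varepsilon_0)\lambda_j\le1-\varepsilon_0^2$. Hence
$$\int\exp\big\{\tfrac12(1+\varepsilon_0)g^TMg\big\}\,\mathcal N(dg)=\prod_j\big(1-(1+\varepsilon_0)\lambda_j\big)^{-1/2}\le\exp(\varepsilon_0^{-2}).$$
Now use $x^n\le n!\,e^x$ and $\mu_n\ge2^nn!/(2n+1)$.

(ii) Dropping $K$ gives $\Pr(\mathcal A)\ge\lambda^n$. Under $\mathcal N$, the variable $K$ is independent of $g_1$, and $EK^j\le\varepsilon^j\mu_j$ by Minkowski's inequality. Also
$$\binom nj\frac{\mu_j\mu_{n-j}}{\mu_n}=\frac{\binom{2j}j\binom{2n-2j}{n-j}}{\binom{2n}n}\le1,\qquad\binom{n-k}{j-k}\le\binom nj\Big(\frac jn\Big)^k.$$
Expanding $(\lambda g_1^2+K)^{n-k}K^k$ therefore gives, for $0\le k\le 8$,
$$\Pr(\mathcal A)\,E[Q^k\mid\mathcal A]\le\lambda^n\sum_{j\ge k}(j/n)^k(\varepsilon/\lambda)^j.$$
Since $\varepsilon/\lambda\le1/3$, the moment bounds follow. For $k=0$ the right side is $\lambda^{n+1}/(1-2\varepsilon)$, which is at most $\lambda^{n-2}$. ■

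The next lemma is the main step. For small $\varepsilon$, rejection has probability of order $n\varepsilon$. Yet the error made by treating the accepted signs as a sample from $B$ is only of order $\varepsilon$.

**Lemma 4.2.** *Let $\varepsilon\le1/4$, let $B$ be associated with $F$, and put*
$$N=n^{-2}+\max\big\{|r(S)|:\ |S/n-(2p_0-1)|\le n^{-1/4}\big\}.$$
*Then*
$$R(F,T^*)\le R(F,T)+\Pr(\mathcal A)\big[V_n-R(B,T)+C\varepsilon N\big].$$

**Proof.** Since $r$ is even, we may replace $g$ by $-g$ when necessary and assume $g_1>0$. Put $\eta_i=1-\sigma_i\langle X_i,e\rangle$, and let $\bar\eta$ be the average of the $\eta_i$.

The quantities $\langle T,\hat M\rangle$ and $\|\hat M\|^2$ are symmetric averages of Gram polynomials in the sample. The quantity $\langle\Sigma,\hat M\rangle$ is such an average in which two further observations are integrated out. By (3.1) and the proof of Lemma 3.2, these three quantities differ from $t(S)$, $1$ and $\theta_0$ by $O(\bar\eta+\varepsilon)$. So on $\mathcal A$,
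$$\|T^*-\Sigma\|^2-\|T-\Sigma\|^2=\psi(S)+O\big(|r(S)|(\bar\eta+\varepsilon)\big),$$
where $\psi=(\delta^*-\theta_0)^2-(t-\theta_0)^2$. Note that $|\psi|\le C|r|\le C$.

Write $E_p$ for expectation under independent signs with parameter $p$. Then $E_{p_0}\psi\le V_n-R(B,T)$. It remains to prove
$$\big|E[\psi(S)\mid\mathcal A]-E_{p_0}\psi\big|\le C\varepsilon N,\qquad E\big[|r(S)|(\eta_1+\varepsilon)\mid\mathcal A\big]\le C\varepsilon N.\tag{4.3}$$

By Lemma 4.1 with $k=8$, we have $\Pr(Q>n^{-3/4}\mid\mathcal A)\le C\varepsilon n^{-2}\le C\varepsilon N$. So we need only consider $g$ with $Q\le n^{-3/4}$.

We use the following consequence of the inequality of Hoeffding (1963). Suppose $S'$ is a sum of $n$ independent signs, at least $n-1$ of which have a common parameter $p$ with $|p-p_0|\le3n^{-3/8}$. Then
$$E\,r(S')^2\le CN^2.\tag{4.4}$$

*The conditional law of the signs.* Fix $g$. For $X$ with law $F$, put
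$$Y=g_1\xi/\sqrt{g^TMg},\qquad Y'=\langle X,g'\rangle/\sqrt{g^TMg}.$$
Then $EY^2=1-Q$, $EY'^2=Q$, $EYY'=0$ and $EY_+^2=(1-Q)p_0$. Given the vector $g_1e\pm g'$, the signs are independent with parameter $p_\pm=E(Y\pm Y')_+^2$. These two vectors are equally likely given $\mathcal A$, and they have the same $Q$.

Write $p_\pm=\bar p\pm\Delta$. The function $x_+^2$ is convex and its derivative has Lipschitz constant 2. Hence $0\le\bar p-(1-Q)p_0\le Q$, and so
$$|\bar p-p_0|\le Q.$$
The triangle inequality in $L^2(F)$ gives $|\sqrt{p_+}-\sqrt{p_-}|\le2\sqrt Q$, whence $\Delta^2\le4Q\bar p$. The same argument with negative parts gives $\Delta^2\le4Q(1-\bar p)$. Thus
$$\Delta^2\le8Q\,\bar p(1-\bar p).$$
In particular, (4.4) applies to $p_+$, to $p_-$, and to every $p$ between $\bar p$ and $p_0$.

*The first bound in (4.3).* Put $x=\Delta^2/(\bar p(1-\bar p))\le8Q$, with $x=0$ if $\Delta=0$. Consider the equal mixture of the product laws with parameters $p_+$ and $p_-$. Its chi-squared divergence from the product law with parameter $\bar p$ is
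$$\tfrac12\big[(1+x)^n+(1-x)^n\big]-1\le\cosh(8nQ)-1.$$
If $nQ\le1$, the Schwarz inequality and (4.4) give
$$\big|\tfrac12(E_{p_+}\psi+E_{p_-}\psi)-E_{\bar p}\psi\big|\le CnQN.$$
If $nQ>1$, the same bound holds because each term is $O(N)$.

Next,
$$\frac{d}{dp}E_p\psi=n\big(E_p[\psi\mid\sigma_1=1]-E_p[\psi\mid\sigma_1=-1]\big).$$
So (4.4) gives $|E_{\bar p}\psi-E_{p_0}\psi|\le CnQN$. Since $E[nQ\mid\mathcal A]\le C\varepsilon$, the first bound follows.

*The second bound in (4.3).* If $Y+Y'$ and $Y$ differ in sign, or if $Y=0$, then $|Y+Y'|\le|Y'|$. Also $Y^2\le1/\lambda$. Therefore
$$E[\eta_1\mid\mathcal A,g]\le E_F\big[(2Y^2+2Y'^2)(1-|\xi|)\big]+2E_FY'^2\le3\varepsilon+4Q.$$
Conditioning on $X_1$ as well and applying (4.4), we obtain
$$E\big[|r(S)|(\eta_1+\varepsilon)\mid\mathcal A,g\big]\le CN(\varepsilon+Q).$$
Averaging over $g$ completes the proof. ■

## 5. The Minimax Risk.

### 5.1 Squared Frobenius Loss.

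**Theorem 5.1.** *There are constants $n_0$ and $C$ such that (1.1) holds for all $n\ge n_0$ and all $d\ge1$. In particular, uniformly in $d$,*
$$V(n,d)=\frac1n\Big(1-\min\Big\{\frac4{\sqrt n},\ \frac2{\sqrt n}+\frac1d\Big\}\Big)+O(n^{-2}).$$

**Proof.** The lower bound is Lemma 2.1. For the upper bound, first let $d\ge\sqrt n/4$ and use $T^*$. If $\varepsilon=0$, then $R(F,T^*)\le V_n$.

Suppose $0<\varepsilon\le1/4$, and put $\varpi=1-\Pr(\mathcal A)$. Lemma 4.1(ii) and the inequality $1-\lambda^k\ge k\varepsilon\lambda^k$ give
$$\tfrac14\min\{1,n\varepsilon\}\le\varpi\le n\varepsilon,\qquad\varepsilon\Pr(\mathcal A)\le\varpi/(n-2).$$
Lemma 4.2 and (3.5) then yield
$$R(F,T^*)-V_n\le\big[R(F,T)-R(B,T)\big]+\varpi h^2\big[-\tfrac12z_0^6+Ch^3+CN\big].\tag{5.1}$$
We choose a small constant $z_1\le z_*/2$, then a small constant $\varepsilon_0\le 1/4$, and finally $n_0$. There are four cases.

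*Case 1: $0<\varepsilon\le\varepsilon_0$ and $|z_0|\le z_1$.* By Lemma 3.2, the functionals $z$ and $H$ change by $O(\varepsilon)$ from $B$ to $F$. Thus $u\ge1/4$, and $D(F)\ge\varepsilon/4$ by Lemma 3.1. Since $D(B)=0$,
$$A(F)-A(B)\le-\varepsilon/4+C\varepsilon(z_1+\varepsilon_0)^3\le-\varepsilon/8$$
when $z_1$ and $\varepsilon_0$ are small. By Lemmas 3.3 and 3.2, the first bracket in (5.1) is at most $-h^2\varepsilon/8+Ch^3\varepsilon$.

By Lemma 2.2(ii) and (3.4),
$$N\le h(|z_0|+4n^{-1/4})^5+Ch^3\le Ch|z_0|^5+Ch^3.$$
So the second bracket in (5.1) is at most $Ch^3$. Also $\varpi h^2\le\varepsilon$. Hence
$$R(F,T^*)-V_n\le-h^2\varepsilon/8+Ch^3\varepsilon<0.$$

*Case 2: $0<\varepsilon\le\varepsilon_0$ and $|z_0|>z_1$.* The first bracket in (5.1) is at most $Ch^2\varepsilon$, by Lemmas 3.3 and 3.2. By Lemma 2.2(iii) and (3.4), $N\le Cn^{-1/4}$. So the second bracket is at most $-z_1^6/4$ for large $n$, and
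$$R(F,T^*)-V_n\le h^2\big(C\varepsilon-\tfrac1{16}z_1^6\min\{1,n\varepsilon\}\big).$$
This is negative when $\varepsilon_0$ and $1/n$ are both less than $z_1^6/(16C)$.

In the two remaining cases $\varepsilon>\varepsilon_0$. The losses are bounded, so Lemma 4.1(i) gives $R(F,T^*)\le R(F,T)+Ce^{-cn}$.

*Case 3: $\varepsilon>\varepsilon_0$ and $\lambda>\lambda_0$.* If $u\ge\lambda_0/4$, then $D\ge\lambda_0\varepsilon_0/4$. Otherwise $|z|\ge1/2$, $q\ge\lambda_0^2$ and $\|\Gamma\|\ge\lambda_0/2$, so that $z^4H\ge c$. In either event $A\le1-c$. Since $V_n=h^2+O(h^3)$, Lemma 3.3 gives $R(F,T^*)<V_n$.

*Case 4: $\varepsilon>\varepsilon_0$ and $\lambda\le\lambda_0$.* Lemma 3.4 gives $R(F,T^*)\le W(n,d)+h^4+Ch^5$.

This proves (1.1) for $d\ge\sqrt n/4$. For smaller $d$, embed the sample in dimension $d'=\lceil\sqrt n/4\rceil$ and use the leading $d\times d$ block of $T^*$. Taking a block does not increase the loss. Since $W(n,d')=h^2-6h^3+O(h^4)$, the bound in Case 4 is less than $V_n$. So this rule has maximum risk at most $V_n$.

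The expansion follows from (1.1), (2.2) and Lemma 2.2(i). ■

**Theorem 5.2.** *There are constants $n_0$ and $C$ such that the following hold for $n\ge n_0$.*

(i) *If $d\le\frac12\sqrt n+\frac98-Cn^{-1/2}$, then $V(n,d)=V_n$. A least favorable prior for the Bernoulli problem, placed on any diameter, is least favorable. Every least favorable prior gives probability one to the Bernoulli distributions.*

(ii) *If $d\ge\frac12\sqrt n+\frac{11}8+Cn^{-1/2}$, then $V(n,d)>V_n$. No prior concentrated on the Bernoulli distributions is least favorable.*

**Proof.** The function $W(n,d)$ is increasing in the real variable $d$. For bounded $x$,
$$W\big(n,\tfrac12\sqrt n+x\big)=h^2-4h^3+(7+4x)h^4+O(h^5).$$
By (2.2) and Lemma 2.2(i),
$$V_n=h^2-4h^3+\tfrac{25}2h^4+O(h^5).$$

The equation $8+4x=25/2$ has root $9/8$. So under the hypothesis of (i), with $C$ large, the bound in Case 4 is less than $V_n$. The rule used in Theorem 5.1 then has risk at most $V_n$ everywhere, and risk strictly less than $V_n$ at every non-Bernoulli $F$. Together with Lemma 2.1, this gives all the assertions of (i).

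The equation $7+4x=25/2$ has root $11/8$. So under the hypothesis of (ii), $V(n,d)\ge W(n,d)>V_n$. On the other hand, $T^*$ has risk at most $V_n$ at every Bernoulli distribution. Any prior concentrated on these distributions therefore has minimum Bayes risk at most $V_n$. ■

We do not know where between $9/8$ and $11/8$ the transition occurs. Nor do we know the exact minimax risk above the cutoff.

### 5.2 Weighted Loss.

Ferguson and Kuo also consider squared error divided by the variance. Its matrix analogue is $\|T-\Sigma\|^2/\operatorname{tr}\Sigma$, for $F$ with $\Sigma\ne0$. Here their small-sample result holds in every dimension. Let $\hat\Sigma$ be the unbiased sample covariance matrix, and let $a$ and $s$ be as in (2.1).

**Theorem 5.3.** *For all $n\ge2$ and $d\ge1$, the rule $a\hat\Sigma$ has weighted risk at most $4a^2/n$. It is minimax for the weighted loss when $2\le n\le11$.*

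**Proof.** We follow Liggett's argument in Lemma 3.1 of Ferguson and Kuo. For independent observations $X,X'$ we have $E|X-X'|^4\le4E|X-X'|^2$. This reads
$$E|X-m|^4+(\operatorname{tr}\Sigma)^2+2\|\Sigma\|^2\le4\operatorname{tr}\Sigma.$$
Hoeffding's formula, this inequality and $\|\Sigma\|\le\operatorname{tr}\Sigma$ give
$$E\|\hat\Sigma-\Sigma\|^2=\frac{E|X-m|^4}n+\frac{(\operatorname{tr}\Sigma)^2-(n-2)\|\Sigma\|^2}{n(n-1)}\le\frac{4\operatorname{tr}\Sigma}n-s^2\|\Sigma\|^2.$$
Since $1-a=as$, it follows that $R(F,a\hat\Sigma)\le4a^2\operatorname{tr}\Sigma/n$.

Theorem 4.6 of Ferguson and Kuo, rescaled to $\{-1,1\}$, shows that the weighted minimax risk in the Bernoulli problem is $4a^2/n$ for $2\le n\le11$. This is a lower bound in every dimension. ■

## References.

Bickel, P. J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

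Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010) Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118–2144.

Dykstra, R. (1990) Minimax estimation of a mean vector for distributions on a compact set. *ASTIN Bulletin* **20**, no. 2.

Ferguson, T. S. and Kuo, L. Minimax estimation of a variance. Available at www.math.ucla.edu/~tom/papers/kuo.pdf.

Hodges, J. L. and Lehmann, E. L. (1950) Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, 182–197.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Ledoit, O. and Wolf, M. (2004) A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* **88**, 365–411.

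Levit, B. Ya. (1980) On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, 552–568.

Ma, Z. and Wu, Y. (2013) Volume ratio, sparsity, and minimaxity under unitarily invariant norms. arXiv:1306.3609.

Massar, S. and Popescu, S. (1995) Optimal extraction of information from finite quantum ensembles. *Phys. Rev. Lett.* **74**, 1259–1263.

Steinhaus, H. (1957) The problem of estimation. *Ann. Math. Statist.* **28**, 633–648.

Trybuła, S. (1958) Some problems of simultaneous minimax estimation. *Ann. Math. Statist.* **29**, 245–253.

Utpala, S. and Sriperumbudur, B. K. (2022) Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357.
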